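# Armijo backtracking destroys the worst-case acceleration of the anchored subgradient extragradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial viscosity subgradient extragradient algorithm for a monotone $L$-Lipschitz variational inequality, with a constant viscosity mapping (an anchor) and no fixed point constraint. Its Armijo search restarts from a stepsize $\sigma$ at every iteration and has tolerance $\eta$. For the anchor weights $1/(n+1)$ and inertial terms of size $O(n^{-3/2})$, the worst-case smallest residual among $N$ iterations is $O(1/N)$ if $\sigma L\le\eta$, and has exact order $N^{-1/2}$ if $\sigma L>\eta$. The lower bound holds in $\mathbb R^9$ for every sequence of weights fixed in advance, provided that the inertial terms are of smaller order than the weights. For $\sigma L>1$, weights $1/(n+1)$ and no inertia, it also holds for unconstrained problems in $\mathbb R^3$. Computing the weights from the accepted stepsizes restores the order $1/N$ without knowledge of $L$.

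**Keywords:** variational inequality, subgradient extragradient method, Armijo line search, Halpern iteration, rate of convergence, lower bound

**MSC:** 47H05, 47J25, 65K15, 90C33

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz. The Variational Inequality Problem (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.$$

Its solution set is written $VI(C,A)$. With $N_C$ denoting the normal cone, we measure the accuracy of a point $w\in C$ by the residual

$$r(w)=d\big(0,\,Aw+N_C(w)\big).$$

Censor, Gibali and Reich [2] derived the subgradient extragradient method from the method of Korpelevich [1]. Kraikaew and Saejung [4] made it strongly convergent by adding a step of Halpern type [3], which pulls each iterate towards an anchor $a$.

**Algorithm 1.1.** (*Halpern subgradient extragradient method*, with $0<\mu<1/L$)

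$$\begin{cases}w_n=P_C(x_n-\mu Ax_n),\\ Q_n=\{x:\langle x_n-\mu Ax_n-w_n,\,x-w_n\rangle\le0\},\\ x_{n+1}=\delta_na+(1-\delta_n)P_{Q_n}(x_n-\mu Aw_n).\end{cases}$$

Jolaoso, Taiwo, Alakoya and Mewomo [5] gave a version with inertia, a viscosity term and multivalued demicontractive mappings. They replace $\mu$ by the outcome of an Armijo search, of a kind that goes back to Khobotov [6]. The search restarts from the same value $\sigma$ at every iteration, so that long steps remain available. They prove strong convergence, but give no rate.

An anchor can also accelerate a method. The residual of the extragradient method can be of order $N^{-1/2}$ after $N$ steps [7], whereas Halpern's iteration for nonexpansive mappings has residual $O(1/N)$ [8, 9]. For monotone Lipschitz operators, the order $1/N$ was reached up to a logarithm in [10], and then by anchored extragradient methods in [11–13]. It is optimal for first-order methods [11]. Lee and Kim [12] retain it with a backtracking rule whose stepsizes never increase. More recently, backtracking without an anchor was studied in [14], and anchored inexact proximal steps in [15].

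The algorithm of [5] combines weights $\delta_n$ that are fixed in advance with stepsizes that can move in both directions. This raises the following question:

*Can any choice of the weights $\delta_n$ accelerate the subgradient extragradient algorithm when its stepsize comes from a restarted Armijo search?*

For a constant anchor, and inertial terms of size $o(\delta_n)$ as in [5], the answer is negative as soon as the search is able to reject a step (Theorem 3.6). The search is the cause: with weights $1/(n+1)$ and inertial terms of size $O(n^{-3/2})$, the same algorithm has order $1/N$ when no step can be rejected (Corollary 3.8). The worst-case number of iterations needed to reach residual $\varepsilon$ thus rises from $O(\varepsilon^{-1})$ to order $\varepsilon^{-2}$.

The mechanism is resonance. If $A$ generates a slow rotation about the solution, then $x_n$ is nearly an average of rotated copies of the anchor. Equal stepsizes spread these copies evenly around a circle, and they cancel. If the search shortens the steps during one half of each turn, the copies accumulate on one side.

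The closest lower bound known to us is that of [7]. It concerns methods with constant coefficients and does not cover vanishing anchor weights. Our upper bounds use the relative error inequality of Solodov and Svaiter [17] and a potential function of the type used in [10–12]. The remedy that we analyse makes the weight proportional to the stepsize. It is suggested by the interpretation of anchoring as Tikhonov regularization of the operator; see [16].

## 2 Preliminaries

The operator $B=A+N_C$ is maximal monotone, and its zeros are the points of $VI(C,A)$ [18]. For $\mu>0$, the resolvent $(I+\mu B)^{-1}$ is therefore defined on $H$ and nonexpansive [19]. We identify $\mathbb C$ with $\mathbb R^2$, write $\Phi(t)=1-t+t^2$, and use the identity

$$\|d'\|^2-\|d\|^2=\|d'-v\|^2-\|d-v\|^2+2\langle d'-d,v\rangle.\tag{1}$$

The two lemmas below are versions of known estimates (compare [2, 17] and [10–12], respectively).

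**Lemma 2.1.** *Let $u\in H$, $\mu>0$, $\eta\in(0,1)$ and $w=P_C(u-\mu Au)$. Suppose that*

$$\mu\|Au-Aw\|\le\eta\|u-w\|.\tag{2}$$

*Put $\nu=u-\mu Au-w$, $Q=\{x:\langle\nu,x-w\rangle\le0\}$, $y=P_Q(u-\mu Aw)$ and $g=(u-y)/\mu$. Then*

(i) *$g\in Bw$, $\|y-w\|\le\eta\|u-w\|$ and $\|y-u\|\le2\|u-w\|$;*

(ii) *$\|y-x^*\|^2\le\|u-x^*\|^2-(1-\eta^2)\|u-w\|^2$ for all $x^*\in VI(C,A)$.*

*Proof.* We have $\nu\in N_C(w)$ and $y=u-\mu Aw-t\nu$ for some $t\ge0$, so $g\in Bw$. Since $w=P_Q(u-\mu Au)$ and $P_Q$ is nonexpansive, (2) gives the rest of (i). For (ii), apply (1) to $d=u-x^*$, $d'=y-x^*$ and $v=w-x^*$, and use $\langle g,w-x^*\rangle\ge0$. $\square$

**Lemma 2.2.** *Let $x^*\in VI(C,A)$, $\|a-x^*\|\le R$ and $\mu_n>0$. Put $t_0=1$, $t_n=t_{n-1}+\mu_n$ and $\delta_n=\mu_n/t_n$. Define $p_n$ and $v_n\in Bp_n$ by*

$$p_0+v_0=a,\qquad p_n+\mu_nv_n=\delta_na+(1-\delta_n)p_{n-1}.$$

*Then $\|p_n-a\|\le2R$ and $\|v_n\|\le2R/t_n$ for all $n\ge0$.*

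*Proof.* Resolvents are nonexpansive and fix $x^*$, so $\|p_n-x^*\|\le R$ by induction. This gives the first bound.

Translate so that $a=0$. Then

$$p_n-p_{n-1}=-\frac{\mu_n}{t_{n-1}}(p_n+t_nv_n)=-\frac{\mu_n}{t_n}(p_{n-1}+t_nv_n).$$

Let $V_n=\frac12t_n^2\|v_n\|^2+t_n\langle v_n,p_n\rangle$. Pairing the first expression with $v_n$ and the second with $v_{n-1}$, we get

$$0\le\frac{t_nt_{n-1}}{\mu_n}\langle v_n-v_{n-1},p_n-p_{n-1}\rangle=V_{n-1}-V_n-\tfrac12\|t_nv_n-t_{n-1}v_{n-1}\|^2.$$

Hence $V_n\le V_0\le0$. Since $\langle v_n,p_n\rangle\ge\langle v_n,x^*\rangle\ge-R\|v_n\|$, the second bound follows. $\square$

## 3 Main results

Fix $\sigma>0$, $\ell,\eta\in(0,1)$, and sequences $\theta_n\in[0,1]$ and $\epsilon_n>0$.

**Algorithm 3.1.**

**Step 0:** Take $a\in H$, and set $x_0=x_1=a$ and $n=1$.

**Step 1:** Put $u_n=x_n+\alpha_n(x_n-x_{n-1})$, where $\alpha_n=\min\{\theta_n,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\epsilon_n/0=\infty$.

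**Step 2:** Let $\mu_n$ be the largest $\mu\in\{\sigma,\sigma\ell,\sigma\ell^2,\dots\}$ for which (2) holds with $u=u_n$ and $w=P_C(u_n-\mu Au_n)$. Put $w_n=P_C(u_n-\mu_nAu_n)$.

**Step 3:** With $\nu_n=u_n-\mu_nAu_n-w_n$ and $Q_n=\{x:\langle\nu_n,x-w_n\rangle\le0\}$, compute

$$y_n=P_{Q_n}(u_n-\mu_nAw_n),\qquad x_{n+1}=\delta_na+(1-\delta_n)y_n.$$

Increase $n$ by one and return to Step 1.

**Remark 3.2.** For $\theta_n\le(n-1)/(n+\alpha-1)$ with $\alpha\ge3$, this is Algorithm 3.1 of [5] with $S_i=D=I$, $\xi=1$ and $f\equiv a$, started at the anchor. Every $\mu\le\eta/L$ passes the test (2), so

$$\mu_*:=\min\{\sigma,\eta\ell/L\}\le\mu_n\le\sigma.$$

Replacing $(A,\sigma)$ by $(\sigma A,1)$ preserves the iterates and multiplies $L$ and $r$ by $\sigma$. We therefore take $\sigma=1$ in all proofs and constructions.

The lower bound requires only the following condition.

**(C1)** The sequence $\{\delta_n\}\subset(0,1)$ is fixed in advance, and $\epsilon_n=o(\delta_n)$.

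We first find a resonant sequence of stepsizes for arbitrary weights. We then construct an operator on which the Armijo rule selects exactly that sequence.

**Lemma 3.3.** *There are $\beta\in(0,1/3)$ and $K>0$, depending only on $\ell$, with the following property. For every $\omega\in(0,\beta]$ and every sequence $q_k\ge0$, there are $\mu_k\in\{\ell,1\}$ such that, with $\tau_k=\sum_{j<k}\mu_j$,*

$$\Big|\sum_{k=1}^nq_ke^{i\omega\tau_k}\Big|\ge\beta\sum_{k=1}^nq_k-2\sum_{\substack{1\le k\le n\\ n-k<K/\omega}}q_k\qquad\text{for all }n\ge1.$$

*Proof.* Let $\Theta:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slope $\ell$ where $\cos\Theta>0$ and slope $1$ elsewhere. Then $\cos\Theta$ has period $\pi/\ell+\pi$ and mean value

$$3\beta:=\frac{2(1-\ell)}{\pi(1+\ell)}.$$

By averaging over $t$, every finite set $I$ of indices admits a $t$ with

$$\sum_{k\in I}q_k\big(\cos\Theta(\omega k+t)-3\beta\big)\ge0.\tag{3}$$

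Cut the positive integers into consecutive windows of $T=\lceil2\pi/((1-\ell)\omega)\rceil$ indices. Group these into blocks of $J=\lceil2/\beta\rceil$ windows, and mark a window of least $q$-weight in each block. Call the maximal intervals of unmarked indices *stretches*.

On each stretch put $\varphi_k=\Theta(\omega k+t)+2\pi j$, where $t$ satisfies (3) for that stretch and $j$ is an integer. Consecutive stretches are separated by at least $T$ indices, and $T(1-\ell)\omega\ge2\pi$. We can therefore choose the integers $j$ successively, and fill in $\varphi_k$ on the marked windows, so that

$$\ell\omega\le\varphi_{k+1}-\varphi_k\le\omega\quad\text{for all }k.$$

Fix $n$. Let $m$ be the end of the marked window of the last complete block in $[1,n]$, with $m=0$ if there is no such block. Then $n-m<2JT\le K/\omega$, where $K=2J(1+2\pi/(1-\ell))$. The interval $[1,m]$ consists of whole stretches and of marked windows, and the latter have total weight at most $J^{-1}\sum_{k\le n}q_k$. Using (3) on the stretches and $\cos\varphi_k-3\beta\ge-2$ elsewhere, we obtain

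$$\sum_{k\le n}q_k\cos\varphi_k\ge2\beta\sum_{k\le n}q_k-2\sum_{m<k\le n}q_k.$$

Finally, set $\mu_k=1$ if $\varphi_1+\omega\tau_k\le\varphi_k$, and $\mu_k=\ell$ otherwise. By induction, $|\varphi_1+\omega\tau_k-\varphi_k|\le\omega\le\beta$ for all $k$. The assertion follows. $\square$

We now define a linear problem. Put

$$b=\frac{\beta e^{-K}}8,\qquad\varrho=\frac{\ell\eta b}{36},\qquad\omega=\sqrt{\frac{(1-\eta)\varrho}{8N}},\qquad h=\frac{\omega}{1-\eta},$$

and let $N$ be so large that $h\le\varrho/2$. Then $\omega\le\beta$, $\omega\le\eta(1-\eta)/2$ and $\kappa:=\sqrt{\eta^2-\omega^2}\ge\eta/2$. On $Z=\mathbb C\times\mathbb R$, let

$$M_0(\zeta,\xi)=\omega(-i\zeta,\xi),\qquad M(\zeta,\xi)=\omega(-ie^{i\omega}\zeta,\xi),\qquad\bar a=(\tfrac12,\tfrac12).$$

Both $M_0/\omega$ and $M/\omega$ are orthogonal. Moreover, $M_0$ is monotone, $M$ is strongly monotone, and $\|M-M_0\|\le\omega^2$.

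For $\gamma\in[0,\frac12]$ and $\lambda\in\mathbb C$ with $|\lambda|=\eta$ and $\operatorname{Re}\lambda>0$, set

$$H=Z\times Z\times\mathbb C\times\mathbb R=\mathbb R^9,\qquad C=Z\times\{0\}\times\mathbb C\times\{0\},\qquad a=(\bar a,0,\gamma,0),$$

$$A_0(z,s,\zeta,\xi)=(Mz-\kappa s,\ \kappa z+M^{\mathsf T}s,\ \lambda\zeta,\ \eta\xi).$$

Then $\|a\|\le1$, $0\in VI(C,A_0)$, $A_0$ is strongly monotone, and

$$\|A_0x\|=\eta\|x\|\quad\text{for all }x\in H.\tag{4}$$

A *forced run* is a run of Algorithm 3.1 for $A_0$ in which prescribed stepsizes $\mu_n\in\{\ell,1\}$ replace the search. By (4), Lemma 2.1 applies to each of its steps. When $\gamma=0$, the run does not depend on $\lambda$.

**Lemma 3.4.** *Assume (C1). For all sufficiently large $N$, there is a forced run with $\gamma=0$ such that*

$$\|P_CA_0w_n\|\ge\tfrac34b\omega\quad\text{and}\quad\nu_n\ne0\qquad(1\le n\le N).$$

*If $\theta_n\equiv0$, the required size of $N$ depends only on $\ell$ and $\eta$.*

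*Proof.* **Choice of the stepsizes.** Apply Lemma 3.3 with $q_1=1$ and $q_k=\delta_{k-1}/\prod_{j<k}(1-\delta_j)$ for $k\ge2$. Define a model sequence by

$$\hat z_1=\bar a,\qquad\hat z_{n+1}=\delta_n\bar a+(1-\delta_n)e^{-\mu_nM_0}\hat z_n.$$

Then $\hat z_n$ is the average of the points $e^{-(\tau_n-\tau_k)M_0}\bar a$, $k\le n$, with weights proportional to $q_k$.

If the indices with $n-k<K/\omega$ carry at most a fraction $\beta/4$ of the weight, Lemma 3.3 shows that the complex coordinate of $\hat z_n$ has modulus at least $\beta/4$. Otherwise its real coordinate is at least $\beta e^{-K}/8$. In both cases,

$$\|\hat z_n\|\ge b.\tag{5}$$

**The inertial terms.** Let $e_n=\|u_n-x_n\|$, $E_1=e_1=0$ and $E_{n+1}=(1-\delta_n)E_n+e_{n+1}$. Choose $n_0$ such that $\epsilon_n\le\varrho\delta_n$ for $n>n_0$.

The map $u\mapsto u-P_C(u-\mu_nA_0u)$ is $3$-Lipschitz and has norm at most $\omega$ at $a$. By Lemma 2.1(i), $\|y_n-a\|\le7\|u_n-a\|+2\omega$. Thus $d_n=\max_{k\le n}\|x_k-a\|$ satisfies

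$$d_1=0,\qquad e_n\le2d_n,\qquad d_{n+1}\le21d_n+2\omega.$$

For large $N$, it follows that $\sum_{n\le n_0}e_n\le\varrho$. For $n>n_0$ we have $e_n\le\varrho\delta_n$. Induction now gives $(1-\delta_n)E_n\le\varrho$ for all $n$, and hence

$$E_n\le2\varrho.\tag{6}$$

If $\theta_n\equiv0$, then $E_n=0$ and no further condition on $N$ is needed. Lemma 2.1(ii) and induction also give $\|u_n\|\le1+E_n\le2$.

**Comparison with the model.** The last two components of all iterates vanish, and we omit them. Write $u_n=(z_n,s_n)$ and $w_n=(z_n',0)$. Then

$$\|z_n-z_n'\|=\mu_n\|Mz_n-\kappa s_n\|\le2\omega+\eta\|s_n\|,\tag{7}$$

$$\nu_n=(0,\bar\nu_n),\qquad\bar\nu_n=s_n-\mu_n(\kappa z_n+M^{\mathsf T}s_n).$$

The second component of $y_n$ is the projection of $s_n-\mu_n\kappa z_n'$ onto $\{s:\langle\bar\nu_n,s\rangle\le0\}$. This projection sends $\bar\nu_n$ to $0$. That component therefore has norm at most

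$$\|\kappa(z_n-z_n')+M^{\mathsf T}s_n\|\le2\omega+(\eta^2+\omega)\|s_n\|.$$

Since $\eta^2+\omega\le\eta$, we get

$$\|s_{n+1}\|\le(1-\delta_n)(2\omega+\eta\|s_n\|)+e_{n+1}.\tag{8}$$

As $\omega+\eta h=h$, this yields $\|s_n\|\le2h+E_n\le3\varrho$.

The first component of $y_n$ is $z_n-\mu_nMz_n'$. We have $\|e^{-\mu_nM_0}\|\le1$ and $\|I-\mu_nM-e^{-\mu_nM_0}\|\le2\omega^2$. Together with (7), these give

$$\|z_{n+1}-\hat z_{n+1}\|\le(1-\delta_n)\big(\|z_n-\hat z_n\|+6\omega^2+\omega\|s_n\|\big)+e_{n+1}.$$

Add $h$ times (8). The quantity $F_n=\|z_n-\hat z_n\|+h\|s_n\|$ then satisfies $F_1=0$ and

$$F_{n+1}\le(1-\delta_n)F_n+8h\omega+2e_{n+1}.$$

Since $8h\omega=\varrho/N$, (6) gives $F_n\le\varrho+2E_n\le5\varrho$ for $n\le N$.

By (5) and (7), both $\|z_n\|$ and $\|z_n'\|$ are at least $b-9\varrho\ge3b/4$. Consequently,

$$\|P_CA_0w_n\|=\omega\|z_n'\|\ge\tfrac34b\omega,\qquad\|\bar\nu_n\|\ge\ell\kappa\|z_n\|-2\|s_n\|\ge\big(\tfrac38-\tfrac16\big)\ell\eta b>0.\qquad\square$$

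The third component of $H$ serves to separate the trial points that must be rejected from the points that the run uses.

**Lemma 3.5.** *For the stepsizes of Lemma 3.4, one can choose $\lambda$ and $\gamma>0$ so that the forced run has the following properties for $n\le N$:*

(i) *$\|P_CA_0w_n\|\ge b\omega/2$;*

(ii) *if $\mu_n=\ell$, then $\bar w_n=P_C(u_n-A_0u_n)$ does not belong to $\mathcal F=\{u_m,w_m:m\le N\}$.*

*Proof.* Neither projection changes the third component. The third components of $u_n$, $w_n$ and $\bar w_n$ are therefore $\gamma U_n$, $\gamma(1-\mu_n\lambda)U_n$ and $\gamma(1-\lambda)U_n$, where

$$X_0=X_1=1,\qquad U_n=X_n+\alpha_n(X_n-X_{n-1}),\qquad X_{n+1}=\delta_n+(1-\delta_n)\Phi(\mu_n\lambda)U_n.$$

First insert the numbers $\alpha_n$ of the run with $\gamma=0$. Then $U_n$ is a polynomial in $\lambda$ of degree exactly $2n-2$. If $\mu_n=\ell$, the polynomial $(1-\lambda)U_n$ differs from $(1-\mu_n\lambda)U_n$. It differs in degree from every $U_m$, and from $(1-\mu_m\lambda)U_m$ for $m\ne n$. Fix an admissible $\lambda$ that is not a root of any of these finitely many differences.

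Now let $\gamma\downarrow0$. The number $\alpha_n$ is a continuous function of $x_n-x_{n-1}$. The projection onto $Q_n$ is continuous in its data wherever $\nu_n\ne0$. By Lemma 3.4, the first $N$ iterations and the numbers $\alpha_n$ thus converge to those for $\gamma=0$. Both assertions hold for small $\gamma>0$. $\square$

**Theorem 3.6.** *Let $\sigma L>\eta$ and assume (C1). There is $c>0$, depending only on $\ell$ and $\eta$, with the following property. For every sufficiently large $N$, there are a subspace $C\subset\mathbb R^9$, a monotone $L$-Lipschitz mapping $A:\mathbb R^9\to\mathbb R^9$ of class $C^\infty$, and an anchor $a\in C$ with $d(a,VI(C,A))\le1$, for which Algorithm 3.1 satisfies*

$$\min_{1\le n\le N}r(w_n)\ge\frac{c}{\sigma\sqrt N}.$$

*The search backtracks at most once in each of these iterations. If $\theta_n\equiv0$, the required size of $N$ depends only on $\ell$ and $\eta$, so the weights may also be chosen with knowledge of $N$.*

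*Proof.* Take the run of Lemma 3.5. Let $e$ be the last coordinate vector of $H$, which lies in $C^\perp$, and put

$$Ax=A_0x+\psi(x)e,\qquad\psi(x)=\varepsilon\prod_{p\in\mathcal F}\frac{\|x-p\|^2}{1+\|x-p\|^2}.$$

The function $\psi$ is smooth, and its zero set is $\mathcal F$. For small $\varepsilon>0$, its Lipschitz constant is less than both $L-\eta$ and the modulus of strong monotonicity of $A_0$. Then $A$ is monotone and $L$-Lipschitz. Since $P_CA=P_CA_0$, we have $0\in VI(C,A)$ and $r(w)=\|P_CA_0w\|$ for $w\in C$.

We claim that Algorithm 3.1 for $A$ reproduces the forced run for $N$ iterations. Suppose that it has done so up to the point $u_n$, and recall that $A=A_0$ on $\mathcal F$.

If the prescribed stepsize is $1$, it is accepted by (4). If it is $\ell$, the first trial point is $\bar w_n\notin\mathcal F$. The last coordinates of $u_n$ and $\bar w_n$ vanish, so

$$\|Au_n-A\bar w_n\|^2=\eta^2\|u_n-\bar w_n\|^2+\psi(\bar w_n)^2>\eta^2\|u_n-\bar w_n\|^2.$$

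The stepsize $1$ is thus rejected. The next trial point is $w_n\in\mathcal F$, and it is accepted by (4).

In either case, Step 3 evaluates $A$ only on $\mathcal F$, which proves the claim. Lemma 3.5(i) gives the bound with $c=\frac b2\sqrt{(1-\eta)\varrho/8}$. $\square$

The next theorem shows that this order is exact, and that the weights cannot be allowed to depend on the stepsizes in Theorem 3.6.

**Theorem 3.7.** *Let $VI(C,A)\ne\emptyset$, $d(a,VI(C,A))\le R$ and $\epsilon_n\le Rn^{-3/2}$. There is $K_0$, depending only on $\ell$, $\eta$ and $\sigma L$, such that the following hold for all $N\ge1$.*

(i) *If $\delta_n=1/(n+1)$, then $\min_{n\le N}r(w_n)\le K_0R/(\sigma\sqrt N)$.*

(ii) *If*

$$\delta_n=\frac{\mu_n}{\sigma+\mu_1+\dots+\mu_n},\tag{9}$$

*then $\min_{n\le N}r(w_n)\le K_0R/(\sigma N)$.*

*Proof.* Let $x^*$ be the solution nearest to $a$. Put $\Delta_n=\|u_n-w_n\|$, $g_n=(u_n-y_n)/\mu_n$ and $c=1-\eta^2$. By Lemma 2.1,

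$$r(w_n)\le\|g_n\|\le2\Delta_n/\mu_*,$$

and the points $x_n,u_n,y_n$ all lie within distance $R+\sum_k\epsilon_k\le4R$ of $x^*$.

(i) Lemma 2.1(ii) and convexity of the squared norm give

$$(n+1)\|x_{n+1}-x^*\|^2\le R^2+n\|x_n-x^*\|^2+8Rn\epsilon_n-cn\Delta_n^2.$$

Summation yields $c\sum_{n\le N}n\Delta_n^2\le10R^2N$, which proves (i).

(ii) Let $t_n,p_n,v_n$ be given by Lemma 2.2 for the stepsizes of the run. Note that $\mu_*n\le t_{n-1}\le n$. Put

$$d_n=u_n-p_{n-1},\qquad d_n'=d_n-\mu_n(g_n-v_n).$$

With $v=w_n-p_n$, monotonicity of $B$ gives $\langle d_n'-d_n,v\rangle\le0$. Moreover,

$$d_n'-v=(y_n-w_n)+\delta_n(a-p_{n-1}),\qquad d_n-v=(u_n-w_n)+(p_n-p_{n-1}).$$

Lemma 2.2 gives $\|p_n-p_{n-1}\|\le4R\delta_n$. Hence, by (1),

$$\|d_n'\|^2-\|d_n\|^2\le(\eta\Delta_n+2R\delta_n)^2-\Delta_n^2+8R\delta_n\Delta_n\le-\frac c2\Delta_n^2+\frac{76}cR^2\delta_n^2.$$

The definitions also give

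$$d_{n+1}=(1-\delta_n)d_n'+\delta_n\mu_nv_n+(u_{n+1}-x_{n+1}).$$

Set $D_n=t_{n-1}\|d_n\|$ and $D_n'=t_{n-1}\|d_n'\|$. We have $t_n(1-\delta_n)=t_{n-1}$, $t_n\delta_n\le1$, $\|v_n\|\le2R/t_n$ and $t_n\epsilon_{n+1}\le R/\sqrt n$. Thus, for a constant $\Lambda\ge1$ depending only on $\eta$ and $\mu_*$,

$$(D_n')^2\le D_n^2-\frac c2t_{n-1}^2\Delta_n^2+\Lambda R^2,\qquad D_{n+1}\le D_n'+\frac{\Lambda R}{\sqrt n}.\tag{10}$$

We have $D_1\le2R$. If $D_n\le6\Lambda R\sqrt n$, then (10) gives

$$D_{n+1}\le6\Lambda R\sqrt n+\frac{2\Lambda R}{\sqrt n}\le6\Lambda R\sqrt{n+1}.$$

Therefore $D_n'=O(R\sqrt n)$, and so $D_{n+1}^2\le(D_n')^2+O(R^2)$. Summing the first inequality in (10), we obtain

$$\sum_{n\le N}t_{n-1}^2\Delta_n^2=O(R^2N).$$

Since $t_{n-1}\ge\mu_*n$, this proves (ii). $\square$

**Corollary 3.8.** *Let $\delta_n=1/(n+1)$ and $\epsilon_n\le n^{-3/2}$. Let $W_N$ be the supremum of $\min_{n\le N}r(w_n)$ over all monotone $L$-Lipschitz problems and anchors with $d(a,VI(C,A))\le1$. Then, as $N\to\infty$,*

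$$W_N=O(N^{-1})\quad\text{if }\sigma L\le\eta,\qquad\qquad W_N\asymp N^{-1/2}\quad\text{if }\sigma L>\eta.$$

*Proof.* If $\sigma L\le\eta$, then $\mu_n=\sigma$ for all $n$. Formula (9) reduces to $1/(n+1)$, and Theorem 3.7(ii) applies. Otherwise, combine Theorems 3.6 and 3.7(i). $\square$

**Remark 3.9.**

(i) If $\eta<\sigma L<1$, the rejected stepsize $\sigma$ was safe. Using it at every iteration amounts to running Algorithm 3.1 with tolerance $\sigma L$, which gives the order $1/N$.

(ii) The results also hold for the natural residual $\|w-P_C(w-Aw)\|$. It never exceeds $r(w)$, and it equals $r(w)$ when $C$ is a subspace.

## 4 An unconstrained example

The proof of Theorem 3.6 uses a constraint and an operator tuned to the threshold of the test (2). For the weights $1/(n+1)$ and $\sigma L>1$, resonance arises without either device. In the next example, one stiff coordinate grows under full steps and decays under shortened steps. The search keeps it in balance, so the average stepsize depends on the local stiffness.

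**Theorem 4.1.** *Let $\sigma L>1$, $\delta_n=1/(n+1)$ and $\theta_n\equiv0$. There is $c>0$, depending only on $\ell$, $\eta$ and $\sigma L$, with the following property. For every $N\ge1$, there are a monotone $L$-Lipschitz mapping $A:\mathbb R^3\to\mathbb R^3$ with $A0=0$ and an anchor with $\|a\|\le1$, for which Algorithm 3.1 with $C=\mathbb R^3$ satisfies*

$$\min_{1\le n\le N}\|Aw_n\|\ge\frac c{\sigma\sqrt N}.$$

*Proof.* The auxiliary notation of Section 3 is not used here.

**The operator.** Let $G(\rho)=\rho/\sqrt{1+\rho^2}$, and choose $0<S_1<S_2<S_3$ with

$$G(S_1)<\eta<G(S_2)<G(S_3)<\eta/\ell.$$

For $k$ near $1$, put

$$\Gamma(k)=\frac{1-\ell}{\log\Phi(k)-\log\Phi(\ell k)},\qquad m(k)=1-\Gamma(k)\log\Phi(k).$$

These functions are smooth, $m(1)=1$ and $m'(1)=-\Gamma(1)<0$. They are defined so that

$$\mu=m(k)+\Gamma(k)\log\Phi(\mu k)\qquad\text{for }\mu\in\{\ell,1\}.\tag{11}$$

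Fix $\bar k\in(1,\min\{2,L,1/\ell\})$ so close to $1$ that $m'<0$ on $[1,\bar k]$ and

$$\bar k^2G(S_1)<\eta,\qquad\ell\bar k^2G(S_3)<\eta,\qquad\Phi(\bar k)S_2<S_3.\tag{12}$$

Choose $m_0\in(\frac12,1)$ and $\beta\in(0,\frac1{10}]$ such that both numbers $m_0(1\pm\beta)$ lie in $(m(\bar k),1)$. Let $c_0\in(0,1)$ be such that $\cos^2$ has mean at least $c_0$ on every interval of length at least $\frac1{16}$. Put $d=\beta c_0/16$.

Write $[t]_S$ for the projection of $t$ onto $[-S,S]$. For $z\in\mathbb C$, define

$$b(z)=\beta\,[\operatorname{Re}z/d]_1,\qquad k(z)=m^{-1}\big(m_0(1-b(z))\big).$$

The function $k$ takes its values in a compact subset of $(1,\bar k)$ and has some Lipschitz constant $K_1$.

Let $\omega=c_1/\sqrt N$ and $\lambda=(K_1S_3\omega)^2-i\omega$. On $\mathbb C\times\mathbb R$, set

$$A(z,s)=\big(\lambda z,\ s+(k(z)-1)[s]_{S_3\omega}\big),\qquad a=(1,S_1\omega).$$

All $O$-constants below depend only on $\ell,\eta,L$, and $c_1>0$ is taken sufficiently small in terms of these parameters.

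The second component of $A$ has slope in $[1,\bar k]$ as a function of $s$, and it is $K_1S_3\omega$-Lipschitz in $z$. Since $\operatorname{Re}\lambda=(K_1S_3\omega)^2$, the mapping $A$ is monotone. Its Lipschitz constant is at most $\bar k+O(\omega)\le L$.

**The induction hypothesis.** Write $x_n=(z_n,s_n)$, $k_n=k(z_n)$ and $b_n=b(z_n)$. Put $h=m_0\omega$, $t_n=nh$ and

$$\rho_n=\frac{s_n}{\omega|z_n|},\qquad\chi_n=\Gamma(k_n)\log\rho_n,\qquad Y_n=t_ne^{-i\omega\chi_n}z_n-i.$$

We prove that, for $n\le N$,

$$d\le|z_n|\le1,\qquad|z_n-1|\le(n-1)\omega,\qquad\rho_n\in I:=[S_1/2,S_3],\qquad|Y_n|\ge\max\{\tfrac12,dt_n\}.\tag{13}$$

This holds for $n=1$. Assume it for all indices up to some $n<N$. The recurrences derived below then hold at all these indices.

**The stepsizes.** For $\mu\in\{\ell,1\}$, the trial point is $w=((1-\mu\lambda)z_n,(1-\mu k_n)s_n)$. The truncation is inactive at both $x_n$ and $w$, and the value of $k$ at $w$ is $k_n+O(\omega)$. Therefore

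$$\frac{\|Ax_n-Aw\|}{\|x_n-w\|}=k_nG(k_n\rho_n)+O(\omega),\qquad G(\rho_n)\le k_nG(k_n\rho_n)\le\bar k^2G(\rho_n).$$

By (12), we have $\mu_n\in\{\ell,1\}$. Moreover, $\mu_n=1$ if $\rho_n\le S_1$, and $\mu_n=\ell$ if $\rho_n\ge S_2$.

The first coordinate obeys

$$(n+1)z_{n+1}=1+n\Phi(\mu_n\lambda)z_n,\qquad\Phi(\mu_n\lambda)=1+i\mu_n\omega+O(\omega^2).\tag{14}$$

Here $|\Phi(\mu_n\lambda)-1|\le2\omega$ and

$$|\Phi(\mu_n\lambda)|^2=1-2\mu_n\operatorname{Re}\lambda-\mu_n^2\omega^2+O(\omega^4)\le1.$$

It follows that $|z_{n+1}|\le1$, $|z_{n+1}-1|\le n\omega$ and $z_{n+1}-z_n=O(\omega)$.

The second coordinate of $y_n$ is $(\Phi(\mu_nk_n)+O(\omega))s_n$. Since $\delta_n|1-z_n|\le\omega$, we get

$$\rho_{n+1}=\delta_nS_1+(1-\delta_n)\Phi(\mu_nk_n)\rho_n+O(\omega).\tag{15}$$

If $\mu_n=1$, then $\rho_n<S_2$ and $1<\Phi(k_n)\le\Phi(\bar k)$. If $\mu_n=\ell$, then $\rho_n>S_1$ and $\frac34\le\Phi(\ell k_n)<1$. Both multipliers are bounded away from $1$. By (12), the number $\Phi(\mu_nk_n)\rho_n$ thus lies in a fixed compact subset of the interior of $I$. The point $S_1$ is also interior to $I$, so $\rho_{n+1}\in I$.

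By (15),

$$\log\rho_{n+1}-\log\rho_n=\log\Phi(\mu_nk_n)+O(\omega+1/n).$$

Together with (11) and $k_{n+1}-k_n=O(\omega)$, this gives

$$\mu_n=m_0(1-b_n)+\chi_{n+1}-\chi_n+O(\omega+1/n),\qquad\chi_n,\chi_{n+1}=O(1).\tag{16}$$

**The resonance.** Insert (16) into (14), and use $t_n\le n\omega$. We obtain

$$Y_{n+1}=Y_n+h\big(i(1-b_n)Y_n+b_n\big)+O\big(h^2(1+t_n)\big).$$

Write $Y_n=R_ne^{i\varphi_n}$. By (13), $R_n$ is comparable to $1+t_n$. With a suitable choice of arguments, therefore,

$$R_{n+1}-R_n=hb_n\cos\varphi_n+O\big(h^2(1+t_n)\big),$$

$$\varphi_{n+1}-\varphi_n=h\Big(1-b_n-\frac{b_n\sin\varphi_n}{R_n}\Big)+O(h^2)\in[h/2,2h].$$

We also have $\operatorname{Re}z_n=R_n\cos\varphi_n/t_n+O(\omega)$ and $R_n\ge dt_n$. The definition of $b$ then gives

$$b_n\cos\varphi_n\ge\beta\cos^2\varphi_n-O(\omega).$$

Put $t=t_{n+1}$. If $t\le\frac14$, then $|z_{n+1}|\ge1-n\omega\ge\frac12$ and $R_{n+1}\ge1-t\ge\frac34$. So (13) holds at $n+1$.

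If $t>\frac14$, then $\varphi_{n+1}-\varphi_1\ge t/4\ge\frac1{16}$. Sum the increments of $R_j$, starting from $R_1=1+O(h)$, and compare the sum with an integral. This gives

$$R_{n+1}\ge1+\frac\beta2\int_{\varphi_1}^{\varphi_{n+1}}\cos^2\varphi\,d\varphi-O\big(ht(1+t)\big)\ge1+2dt-O\big(ht(1+t)\big).$$

Since $h(1+t)\le\omega+N\omega^2\le c_1+c_1^2$, we conclude that $R_{n+1}\ge1+dt$. Hence $|z_{n+1}|\ge(R_{n+1}-1)/t\ge d$, which completes the induction.

Finally, for $n\le N$,

$$\|Aw_n\|\ge|\lambda|\,|1-\mu_n\lambda|\,|z_n|\ge\omega d/2.$$

We have $\|a\|\le2$. Replacing $A$ by $x\mapsto\frac12A(2x)$ and $a$ by $a/2$ halves all iterates and residuals, and proves the theorem. $\square$

## 5 Concluding remarks

We have determined how a restarted Armijo search affects the worst-case residual of the algorithm of [5], for a constant anchor and no fixed point constraint. We add three comments on the scope of the results.

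(i) The weights (9) need neither the Lipschitz constant nor any additional evaluation or projection. They are of order $1/n$. Under the assumptions of Theorem 3.7, they therefore satisfy the conditions $\delta_n\to0$, $\sum\delta_n=\infty$ and $\epsilon_n=o(\delta_n)$ used for strong convergence in [5].

(ii) When $C=H$, the subgradient extragradient step coincides with the extragradient step and with the forward-backward-forward step. Theorem 4.1 thus also applies to the Halpern versions of those methods with the same search and weights.

(iii) The lower bounds are worst-case statements, and the problems depend on $N$. The upper bounds concern the best of the first $N$ iterates. We have not determined the order for unconstrained problems in the range $\eta<\sigma L\le1$.

## References

[1] Korpelevich G. M., The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody, 1976, 12(4), 747–756

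[2] Censor Y., Gibali A., Reich S., The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl., 2011, 148(2), 318–335

[3] Halpern B., Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 1967, 73, 957–961

[4] Kraikaew R., Saejung S., Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces, J. Optim. Theory Appl., 2014, 163(2), 399–412

[5] Jolaoso L. O., Taiwo A., Alakoya T. O., Mewomo O. T., A self adaptive inertial subgradient extragradient algorithm for variational inequality and common fixed point of multivalued mappings in Hilbert spaces, Demonstr. Math., 2019, 52, https://doi.org/10.1515/dema-2019-0013

[6] Khobotov E. N., Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, USSR Comput. Math. Math. Phys., 1987, 27(5), 120–127

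[7] Golowich N., Pattathil S., Daskalakis C., Ozdaglar A., Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, Proc. COLT, 2020

[8] Sabach S., Shtern S., A first order method for solving convex bilevel optimization problems, SIAM J. Optim., 2017, 27(2), 640–660

[9] Lieder F., On the convergence rate of the Halpern-iteration, Optim. Lett., 2021, 15, 405–418

[10] Diakonikolas J., Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. COLT, 2020

[11] Yoon T., Ryu E. K., Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. ICML, 2021

[12] Lee S., Kim D., Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, Proc. NeurIPS, 2021

[13] Cai Y., Oikonomou A., Zheng W., Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, Proc. ICML, 2024

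[14] Shen L., Kılınç-Karzan F., Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, 2026, arXiv:2604.07662

[15] Jiang R., Yoon T., Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, 2026, arXiv:2609.30212

[16] Chen Z., A unifying view of anchoring via operator-side Tikhonov regularization, 2026, arXiv:2605.30905

[17] Solodov M. V., Svaiter B. F., A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal., 1999, 7, 323–345

[18] Rockafellar R. T., On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc., 1970, 149, 75–88

[19] Minty G. J., Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 1962, 29, 341–346
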